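\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,float,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\MMM}{\mathcal M}
\newcommand{\BBB}{\mathcal B}
\newcommand{\III}{\mathcal I}
\newcommand{\HHH}{\mathcal H}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Lap}{\operatorname{Lap}}

\title{On Composing Differentially Private Online Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Challenge differential privacy, due to Kaplan, Mansour, Moran, Nissim, and Stemmer, protects a user of an online service from an adaptive coalition of all other users. Its composition theorem covers executions in which the answers given to this user are never used again. We determine what happens when they are used, as in any system that feeds the output of one private predictor to another.

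For every $\delta>0$, the optimal guarantee for a pipeline of $m$ mechanisms, each $(\eps,\delta)$-private, is \emph{exactly} that of group privacy for groups of size $2m-1$. In particular, $\delta$ can grow exponentially with $m$. For $\delta=0$ the optimal guarantee is $m\eps$, and there is no advanced composition. If the first stage also receives feedback from the second, then \emph{two} private predictors, one of them perfectly private, can disclose a user's label with probability one. We complement these examples with a stronger definition that obeys the usual composition theorems, and show that the online learner of Kaplan et al.\ satisfies it.
\end{abstract}

\section{Introduction}

Suppose that a medical assistant is assembled from two models. The first summarizes a patient's question, and the second answers on the basis of the summary. Both keep learning from the patients they serve. Each model comes with a proof that it satisfies \emph{challenge differential privacy} (challenge-DP) \cite{KMMNS}: even if all users but Alice collude, and choose their inputs adaptively, they learn almost nothing about her conversation with that model. We would like to conclude that the assistant is private as well.

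Challenge-DP merges two older notions, and for each of them such a conclusion is valid.
\begin{enumerate}
\item[(1)] In \emph{joint differential privacy} (JDP) \cite{KPRRU}, Alice's output is hidden from the attacker and may depend on her input, but all inputs are fixed in advance. Mechanisms connected in series then obey the standard composition theorems (see Remark~\ref{rem:jdp}).
\item[(2)] In differential privacy \cite{DMNS} with \emph{adaptive inputs}, the attacker is adaptive, but it sees all outputs. It can therefore route messages between the mechanisms by itself, and the standard bounds follow from concurrent composition \cite{VW,Lyu,VZ,HSV}.
\end{enumerate}

Kaplan et al.\ \cite[Theorem 3.3]{KMMNS} prove that challenge-DP satisfies advanced composition, with privacy loss of order $\sqrt m\,\eps$ for $m$ mechanisms. In their composition game, however, the adversary specifies Alice's possible inputs to each mechanism without seeing her answers from the others. This does not cover our assistant, where Alice's input to the second model \emph{is} her hidden answer from the first. We ask:
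\begin{center}
\emph{How far does the composition theorem for challenge-DP extend\\ when hidden answers are passed between the mechanisms?}
\end{center}

\subsection{Our Results}

We combine mechanisms through a \emph{wiring}: a procedure that serves the current user by holding one conversation with each mechanism, and remembers nothing once the user leaves. A wiring is a \emph{pipeline} if it finishes its conversation with each mechanism before starting with the next. The simplest pipeline is the \emph{series connection}, in which the prediction of each stage is the query to the next. As a wiring has no memory, information can pass between users only through the private mechanisms.

Our first result concerns two stages in series, where the first stage is afterwards told the true label and the final prediction, as it would be in end-to-end training. In this case no composition theorem holds.

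\begin{theorem}[Feedback]\label{thm:feedback}
For every $\eps\ge0$ and $0<\delta\le 1/2$ there are an $(\eps,\delta)$-challenge-DP online predictor and a $(0,0)$-challenge-DP online predictor, with messages of $O(\log(1/\delta))$ bits, whose series connection with feedback lets the second and third users recover the first user's label with probability $1$.
\end{theorem}

Pipelines retain some privacy, and we determine exactly how much. Let $\Gamma_g(\eps')$ be the least $\delta'$ such that every $(\eps,\delta)$-DP algorithm is $(\eps',\delta')$-DP for groups of size $g$.

\begin{theorem}[Optimal composition for pipelines]\label{thm:pipeline}
Let $\eps,\eps'\ge0$, $\delta>0$, and $m\geq1$. All pipelines of $m$ mechanisms that are each $(\eps,\delta)$-challenge-DP satisfy $(\eps',\delta')$-challenge-DP if and only if
$$\delta'\ge\Gamma_{2m-1}(\eps').$$
The condition is necessary already for series connections of online predictors.
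\end{theorem}

Concretely, let $\Delta=\delta\sum_{i=0}^{2m-2}e^{i\eps}$. Every pipeline is $((2m-1)\eps,\Delta)$-challenge-DP, and neither parameter can be improved (Lemma~\ref{lem:gamma}). No finite $\eps'$ allows $\delta'<\min\{\Delta,1/2\}$, and any $\eps'<(2m-1)\eps$ requires a $\delta'$ that stays bounded away from zero as $\delta\to0$. Thus even \emph{basic} composition fails. For example, for $90$ stages that are each $(0.1,10^{-9})$-private, basic composition would give $(9,\,9\cdot10^{-8})$. In fact no guarantee with $\delta'<1/2$ holds, whatever $\eps'$ is.

Pure privacy behaves differently, so both results above are discontinuous at $\delta=0$.

\begin{theorem}[Optimal composition for pure privacy]\label{thm:pure}
Every wiring of $m$ mechanisms that are each $(\eps,0)$-challenge-DP is $(m\eps,0)$-challenge-DP. Conversely, for every $\eta>0$ there is a series connection of $m$ such online predictors in which the adversary guesses the challenge bit, whatever its value, with probability at least $\frac{e^{m\eps}}{1+e^{m\eps}}-\eta$.
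\end{theorem}

This is the success probability of randomized response, the least private $(m\eps,0)$-DP algorithm \cite{KOV}. Hence allowing $\delta'>0$ yields nothing beyond what $(m\eps,0)$-DP already implies.

These examples are designed to test the definition, and they do not attack any existing algorithm. In Section~\ref{sec:open} we give a stronger definition under which \emph{all} wirings obey the standard composition theorems, and we show that algorithm \texttt{POP} of \cite{KMMNS} satisfies it. In Appendix~\ref{sec:returning} we treat the analogous question for group privacy. If a user visits $g$ times and remembers her answers, the optimal guarantee is that of a group of size $2g-1$, even when $\delta=0$.

\subsubsection{Construction overview}

A mechanism may correlate Alice's hidden answer with its later answers at no cost in privacy. Our constructions use these correlations to steer the leakage of the other mechanisms.

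Here is a version with one-bit messages. A stage receives a bit $s$ from Alice and answers with a fresh random bit $s'$. Later it answers one query $z$. With probability $p$ it returns $s$, and otherwise it returns $z\oplus s\oplus s'$. As $s'$ is hidden, the stage on its own is just randomized response, with $\eps=\ln\frac{1+p}{1-p}\approx 2p$. Now connect $m$ stages in series, and let the attacker query them in \emph{reverse} order, using each answer as the next query. Once some stage returns its $s$, this is the $s'$ of the preceding stage, which therefore returns its own $s$, and so on. So the attacker ends up with Alice's bit if \emph{any} stage takes the first option. Thus $O(1/\eps)$ stages expose the bit, whereas advanced composition would require $\Omega(1/\eps^2)$.

For $\delta>0$ we add a \emph{lock}. Alice's messages to a mechanism specify a line over a finite field. The mechanism later announces a random point, and uses her data only if it is told the value of the line at that point. Two different lines almost surely have different values there. So an attacker of this mechanism alone can open the lock for at most one of the two inputs it is trying to distinguish. A second mechanism, the \emph{key}, gives Alice a random intercept for her line and later evaluates the line at one point. It is perfectly private, because one value of a line with a random intercept is uniform. Yet when the two are wired together, the attacker always opens the lock.

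\subsubsection{Comparison with known composition theorems}

The composition and group privacy theorems of \cite{KMMNS} are correct for the games in which they are stated. Our results show that the restriction on hidden answers in these games is essential. Our upper bounds for pipelines and returning users adapt the hybrid argument of \cite[Theorem 3.4]{KMMNS}. The main contribution is the matching examples.

The study of concurrent composition began with Vadhan and Wang \cite{VW}. Lyu \cite{Lyu} and Vadhan and Zhang \cite{VZ} showed that interleaving the queries to interactive mechanisms costs nothing beyond the optimal bounds of \cite{KOV}. Henzinger, Safavi, and Vadhan \cite{HSV} extended this to mechanisms with adaptive data updates. In all these theorems, messages between mechanisms pass through the adversary. Henzinger et al.\ also give a counterexample for \emph{parallel} composition, in which the $\delta$'s of $m$ mechanisms accumulate to $1-(1-\delta)^m$ although only one mechanism is challenged. That loss is within the basic composition bound. To our knowledge, no failure of basic or advanced composition was previously known for challenge-DP.

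\subsection{Additional Related Work}

Mistake bounds for private online prediction were studied further by Cohen et al.\ \cite{CLNSS} and by Sanyal \cite{Sanyal}. Naor et al.\ \cite{NNSY} use a similar privacy notion in a stochastic setting. Bun, Gaboardi, and Wagaman \cite{BGW} separate oblivious from adaptive privacy under continual observation, where outputs are public.

Several of our ingredients are borrowed. The key is a finite-field version of the no-signalling box of Popescu and Rohrlich \cite{PR}, and the lock checks a one-time authentication tag \cite{WC}. It is known that no-signalling correlations can defeat tests that are sound against isolated parties \cite{DLNNR,CSST}. Building two protocols so that one solves a puzzle posed by the other goes back at least to the counterexamples of Goldreich and Krawczyk \cite{GK} for zero knowledge. Masking a message stage by stage and unmasking it in reverse is in the spirit of Chaum's mix networks \cite{Chaum}.

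\section{Preliminaries}

\paragraph{Notation.}
We write $X\approx_{(\eps,\delta)}Y$ if $\Pr[X\in E]\le e^\eps\Pr[Y\in E]+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged. This relation is preserved by post-processing. It is also \emph{convex}: if $X_\omega\approx_{(\eps,\delta)}Y_\omega$ for every $\omega$, then the same holds when $\omega$ is drawn from a common distribution. If the premise fails on a set of $\omega$'s of probability $\xi$, the conclusion holds with $\delta+\xi$.

\paragraph{Challenge differential privacy.}
A \emph{mechanism} is a stateful randomized algorithm that converses with user $i$ in round $i\in[T]$. A conversation consists of a fixed number of user messages, each followed by a (possibly empty) reply. All message sets are finite. An \emph{online predictor} is a mechanism that in every round receives a query $x$, replies with a prediction $\hat y$, and receives a label $y$. Predictions and labels need not be binary.

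\begin{definition}[{\cite[Definition A.1]{KMMNS}}]\label{def:cdp}
A mechanism $\MMM$ is $(\eps,\delta)$-challenge-DP if every adversary $\BBB$ satisfies $\texttt{Game}_{\MMM,\BBB}(0)\approx_{(\eps,\delta)}\texttt{Game}_{\MMM,\BBB}(1)$.
\end{definition}

\begin{algorithm}[H]
\caption{$\texttt{Game}_{\MMM,\BBB}(b)$}
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item In each round $i=1,\dots,T$, the adversary $\BBB$ picks one of two options.
\begin{enumerate}[itemsep=0pt,topsep=0pt]
\item \emph{Ordinary round.} $\BBB$ supplies a user, that is, an interactive algorithm. The user converses with $\MMM$, and $\BBB$ gets the user's view.
\item \emph{Challenge round} (at most once). $\BBB$ supplies two users $\III_0,\III_1$. User $\III_b$ converses with $\MMM$, and $\BBB$ gets nothing.
\end{enumerate}
\item Output the view of $\BBB$.
\end{enumerate}
\end{algorithm}

We call the execution with bit $b$ \emph{world $b$}. By convexity, when proving privacy we may fix the coins of the adversary and of its users, and we always do so.

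\begin{remark}
The main text of \cite{KMMNS} uses a weaker version for online predictors, in which every user is just a pair $(x,y)$. Our examples apply to both versions: the components satisfy Definition~\ref{def:cdp}, while the attacks on the combined predictors use only such pairs.
\end{remark}

\paragraph{Group privacy.}
For fixed $(\eps,\delta)$, a \emph{chain of length $g$} is a sequence $p_0,\dots,p_g\in[0,1]$ with $\Ber(p_{i-1})\approx_{(\eps,\delta)}\Ber(p_i)$ for every $i$. Each link consists of four linear inequalities. The reverse of a chain is a chain. We have
\begin{equation}\label{eq:gamma}
\Gamma_g(\eps')=\max\bigl\{p_g-e^{\eps'}p_0 \;:\; p_0,\dots,p_g\text{ is a chain}\bigr\}.
\end{equation}
Indeed, the probabilities of an event along a path of neighboring datasets form a chain. Conversely, given a chain, the algorithm that maps $g$ bits with sum $i$ to $\Ber(p_i)$ is $(\eps,\delta)$-DP. (See \cite{DRS} for a treatment through trade-off functions.)

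\begin{lemma}\label{lem:gamma}
Let $\Delta_g=\delta\sum_{i=0}^{g-1}e^{i\eps}$. Then $\Gamma_g(g\eps)\le\Delta_g$, and for every $\eps'\ge 0$,
$$\Gamma_g(\eps')\ge\min\{\Delta_g,\tfrac12\}\qquad\text{and}\qquad\Gamma_g(\eps')\ge\tfrac12\bigl(1-e^{\eps'-g\eps}\bigr).$$
\end{lemma}
\begin{proof}
For the upper bound, iterate $p_i\le e^\eps p_{i-1}+\delta$. For the lower bounds, suppose that $p\le p'\le\frac12$ and $p'\le e^\eps p+\delta$. Then $p'-p\le(e^\eps-1)(1-p')+\delta$, that is, $1-p\le e^\eps(1-p')+\delta$. The other two inequalities are trivial, so $(p,p')$ is a link. Hence $p_i=\min\{\Delta_i,\frac12\}$ and $p_i=\frac12e^{(i-g)\eps}$ are both chains.
\end{proof}

Call a chain \emph{strict} if its entries are rational numbers in $(0,1)$ and all of its inequalities are strict.

\begin{lemma}\label{lem:strict}
If $(\eps,\delta)\ne(0,0)$ and $\delta'<\Gamma_g(\eps')$, then some strict chain has $p_g>e^{\eps'}p_0+\delta'$.
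\end{lemma}
\begin{proof}
Take an optimal chain in \eqref{eq:gamma}, and replace each $p_i$ by $(1-\theta)p_i+\theta/2$ for a small $\theta>0$. Every inequality now has slack at least $\theta\delta+\theta(e^\eps-1)/2>0$. Move the entries to nearby rationals.
\end{proof}

\paragraph{Concurrent composition.} The following result is used only in Section~\ref{sec:open}.

\begin{theorem}[{\cite[Theorem 1]{Lyu}, \cite{VZ}}]\label{thm:concurrent}
Let $m$ interactive algorithms with finite communication run on the same input bit, with independent coins. Suppose that each is $(\eps,\delta)$-DP against adaptive adversaries. Then the view of an adversary that interleaves its messages to them is $(\eps',\delta')$-DP, for every $(\eps',\delta')$ that is valid for all compositions of $m$ non-interactive $(\eps,\delta)$-DP algorithms.
\end{theorem}

\section{Wirings of Private Mechanisms}

\begin{definition}
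Let $\MMM_1,\dots,\MMM_m$ be $T$-round mechanisms with independent coins. A \emph{wiring} is an interactive algorithm that converses with a user while holding one conversation with each $\MMM_j$. It is restarted with fresh coins and empty memory in every round. The result is again a mechanism, which we also call a wiring. It is a \emph{pipeline} if the conversation with $\MMM_j$ always ends before the conversation with $\MMM_{j+1}$ begins.
\end{definition}

In the \emph{series connection} of online predictors, $\MMM_1$ gets the user's query, $\MMM_{j+1}$ gets the prediction of $\MMM_j$ as its query, and the user gets the prediction of $\MMM_m$. Each stage is given a fixed label right after it predicts, so this is a pipeline. The \emph{series connection with feedback} of two predictors routes queries in the same way, but waits for the user's label $y$. It then gives $y$ to $\MMM_2$ and $(y,\hat y)$ to $\MMM_1$, where $\hat y$ is the final prediction.

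\begin{remark}\label{rem:jdp}
When all inputs are fixed in advance, a series connection can be evaluated by running $\MMM_1$ on the whole sequence, then $\MMM_2$, and so on. Condition on the other users' outputs from the first $j-1$ stages. All the possible input sequences of $\MMM_j$ then agree outside Alice's round. By convexity, the other users' outputs from $\MMM_j$ are $(\eps,\delta)$-close in the two worlds, and adaptive composition \cite{DRV} applies. This is why adaptivity is needed for our attacks on series connections.
\end{remark}

We now prove the two upper bounds.

\begin{lemma}\label{lem:pipeUpper}
A pipeline of $m$ mechanisms that are each $(\eps,\delta)$-challenge-DP is $(\eps',\Gamma_{2m-1}(\eps'))$-challenge-DP for every $\eps'\geq0$.
\end{lemma}
\begin{proof}
Fix an adversary $\BBB$, and for each stage fix a \emph{dummy} user that sends constant messages. For $j\in[m]$, let $\HHH_{j,b}$ be the view of $\BBB$ in the following variant of world $b$. In the challenge round, $\III_b$ and the wiring are stopped once the conversation with $\MMM_j$ ends, and dummies converse with the remaining stages. The real view is $\HHH_{m,b}$.

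Let $j\ge2$, and consider the following adversary against $\MMM_j$. It runs $\BBB$, the wiring, and all other stages internally. In an ordinary round, its user is the system made of $\BBB$'s user, the wiring, and the other stages. From this user's view it recovers their new states. In the challenge round it first runs $\III_b$ and the wiring through stages $1,\dots,j-1$, which does not involve $\MMM_j$. It then submits two users: the continuation of this execution with $\MMM_j$, and the dummy. Finally, it runs dummies with the stages after $j$. It never needs the hidden conversation, because the wiring has no memory and $\BBB$ is not shown the challenge round. The simulated $\BBB$ thus sees $\HHH_{j,b}$ in one world and $\HHH_{j-1,b}$ in the other, so $\HHH_{j,b}\approx_{(\eps,\delta)}\HHH_{j-1,b}$.

The same simulation against $\MMM_1$, with the two users obtained from $\III_0$ and $\III_1$, gives $\HHH_{1,0}\approx_{(\eps,\delta)}\HHH_{1,1}$. Therefore the probabilities of any event under
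$$\HHH_{m,0},\ \dots,\ \HHH_{1,0},\ \HHH_{1,1},\ \dots,\ \HHH_{m,1}$$
form a chain of length $2m-1$. Apply \eqref{eq:gamma} to this chain and to its reverse.
\end{proof}

\begin{lemma}\label{lem:pureUpper}
A wiring of $m$ mechanisms that are each $(\eps,0)$-challenge-DP is $(m\eps,0)$-challenge-DP.
\end{lemma}
\begin{proof}
Fix all coins except those of the stages. The adversary's view is then a function of the list $\tau$ of messages exchanged with the stages in ordinary rounds. Fix a $\tau$ that can occur in some world. If it involves no challenge, it has the same probability in both worlds. Otherwise it determines the challenge round, and for each $b$ the deterministic strategy by which $\III_b$ and the wiring address the stages in that round.

For a complete transcript $\sigma$ of the challenge conversation with $\MMM_j$, let $w_j(\sigma)$ be the probability that $\MMM_j$, when fed the messages addressed to it in $\tau$ and $\sigma$, gives the replies listed there. The messages sent in ordinary rounds depend only on earlier replies in ordinary rounds, and the stages have independent coins. Hence
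$$\Pr[\tau\text{ in world }b]=\sum_{(\sigma_1,\dots,\sigma_m)}\ \prod_{j}w_j(\sigma_j),$$
where the sum is over the tuples consistent with strategy $b$.

Define $V_j^+$ and $V_j^-$ on partial transcripts by backward induction. On complete transcripts both equal $w_j$. Otherwise, with $t$ ranging over messages and $a$ over replies,
$$V^+_j(\pi)=\max_t\sum_aV_j^+(\pi,t,a),\qquad V^-_j(\pi)=\min_t\sum_aV_j^-(\pi,t,a).$$
For a position $(\pi_1,\dots,\pi_m)$ reached by strategy $b$, let $S(\pi_1,\dots,\pi_m)$ be the sum of $\prod_jw_j(\sigma_j)$ over its consistent completions. We claim that
$$\prod_jV_j^-(\pi_j)\le S(\pi_1,\dots,\pi_m)\le\prod_jV^+_j(\pi_j).$$
At final positions this is an equality. If the strategy next sends $t$ to $\MMM_j$, then $S$ is the sum over $a$ of its values at the positions with $\pi_j$ replaced by $(\pi_j,t,a)$. Only the $j$th factor of each bound depends on $a$, so the claim follows by induction. Thus in both worlds the probability of $\tau$ lies between $\prod_jV_j^-(\emptyset)$ and $\prod_jV_j^+(\emptyset)$.

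Finally, attack $\MMM_j$ alone by sending the messages listed in $\tau$, and challenging with the maximizing user and the minimizing user. The replies listed in $\tau$ appear with probability $V_j^+(\emptyset)$ in one world and $V_j^-(\emptyset)$ in the other. So $V_j^+(\emptyset)\le e^\eps V_j^-(\emptyset)$, and multiplying over $j$ completes the proof.
\end{proof}

\section{Two Predictors with Feedback}

In this section we prove Theorem~\ref{thm:feedback}. Let $N=\bigl\lceil\frac{e^\eps+1}{e^\eps-1+\delta}\bigr\rceil=O(1/\delta)$, let $q$ be the least prime with $q\ge2N^2/\delta$, and fix a set $V\subseteq\F_q$ of size $N$. In all our constructions, inputs that are not mentioned are ignored, and an input of the wrong format is replaced by a fixed default.

\begin{algorithm}[H]
\caption{\texttt{Lock}}
\begin{description}[itemsep=0pt,topsep=3pt]
\item[Round 1.] Predict a uniform $v\in V$. Receive a label $(y,u)\in\{0,1\}\times\F_q$.
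\item[Round 2.] Predict a uniform $r\in\F_q$.
\item[Round 3.] On query $c\in\F_q$, predict $y$ if $c=u+rv$. Otherwise predict a uniform bit.
\end{description}
\end{algorithm}

\begin{algorithm}[H]
\caption{\texttt{Key}}
\begin{description}[itemsep=0pt,topsep=3pt]
\item[Round 1.] On query $v\in\F_q$, predict a uniform $u\in\F_q$.
\item[Round 2.] On query $r\in\F_q$, predict $u+rv$.
\item[Round 3.] Predict the query itself.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:lockkey}
\texttt{Key} is $(0,0)$-challenge-DP and \texttt{Lock} is $(\eps,\delta)$-challenge-DP.
\end{lemma}
\begin{proof}
In both algorithms, an input given after round 1 affects no other round. So we may assume that the challenge is in round 1. For \texttt{Key}, the query $r$ is then independent of $u$, and $u+rv$ is uniform in both worlds.

For \texttt{Lock}, the user $\III_b$ is a function $v\mapsto(y_b(v),u_b(v))$. Call $r$ \emph{good} if the map $v\mapsto u_b(v)+rv$ is injective on $V$ for both values of $b$. For each $b$, two distinct elements of $V$ collide for exactly one $r$. So $r$ is good except with probability at most $N^2/q\le\delta/2$.

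Fix a good $r$. This determines the query $c$, while $v$ is still uniform. In each world, at most one value of $v$ passes the test. Hence each value of the last prediction has probability between $\frac12(1-\frac1N)$ and $\frac12(1+\frac1N)$. By the choice of $N$,
$$\tfrac12\bigl(1+\tfrac1N\bigr)\le e^\eps\cdot\tfrac12\bigl(1-\tfrac1N\bigr)+\tfrac\delta2.$$
So the views are $(\eps,\delta/2)$-close for every good $r$, and $(\eps,\delta)$-close overall.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
Connect $\MMM_1=\texttt{Lock}$ and $\MMM_2=\texttt{Key}$ in series with feedback, and let the first user have label $y\in\{0,1\}$. In round 1, \texttt{Lock} passes $v$ to \texttt{Key}, the final prediction is $u$, and \texttt{Lock} receives the feedback $(y,u)$. In round 2, \texttt{Lock} passes $r$ to \texttt{Key}, so the second user receives $c=u+rv$. The third user submits the query $c$ and receives $y$.
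\end{proof}

\section{Lower Bounds for Pipelines}

Both constructions in this section are parameterized by rational numbers $p_{j,\beta}\in(0,1)$, for $j\in[m]$ and $\beta\in\{0,1\}$. Let $n$ be a common denominator, and fix sets $A_{j,\beta}\subseteq\Z_n$ of size $np_{j,\beta}$. We define randomized maps $K_{j,\beta}:\Z_n\to\Z_n$. For $j\ge2$,
$$K_{j,\beta}(w)=\begin{cases}\text{a uniform element of }A_{j-1,\beta}&\text{if }w\in A_{j,\beta},\\ \text{a uniform element of }\Z_n\setminus A_{j-1,\beta}&\text{otherwise.}\end{cases}$$
For $j=1$, let $K_{1,\beta}(w)$ be $1$ if $w\in A_{1,\beta}$ and $0$ otherwise. Let $U$ be uniform on $\Z_n$, and let $\nu_{j,\beta}$ be the distribution of $K_{j,\beta}(U)$. Note that $\nu_{1,\beta}=\Ber(p_{1,\beta})$.

\subsection{Algorithm \texttt{Onion}}

There are $T=m+1$ rounds. The rounds after the first are named ${\rm peel}_m,\dots,{\rm peel}_1$, in this order.

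\begin{algorithm}[H]
\caption{$\texttt{Onion}_j$}
\begin{description}[itemsep=0pt,topsep=3pt]
\item[Round 1.] Receive a query $(\beta,s)\in\{0,1\}\times\Z_n$. If $j=1$, reset $s$ to $0$. Draw a uniform $s'\in\Z_n$ and predict $(\beta,s')$.
\item[Round ${\rm peel}_j$.] On query $z\in\Z_n$, predict $s+K_{j,\beta}(z-s')$.
\item[Other rounds.] Predict the query itself.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:attack}
There is an adversary against the series connection of $\texttt{Onion}_1,\dots,\texttt{Onion}_m$ whose last answer in world $b$ is distributed as $\Ber(p_{m,b})$.
\end{lemma}
\begin{proof}
The adversary challenges in round 1, with query $(b,0)$ in world $b$. Stage $j$ then receives $(b,s_j)$ and predicts $(b,s_{j+1})$, where $s_1=0$ and $s_2,\dots,s_{m+1}$ are uniform.

In round ${\rm peel}_j$ all other stages forward their queries, so the adversary is in effect talking to stage $j$. It starts with $z_{m+1}=0$, and in round ${\rm peel}_j$ it submits $z_{j+1}$ and calls the answer $z_j$. Let $w_j=z_{j+1}-s_{j+1}$. Then $w_m$ is uniform and $w_{j-1}=K_{j,b}(w_j)$. For $j\ge2$, it follows that $w_{j-1}\in A_{j-1,b}$ if and only if $w_j\in A_{j,b}$. So $z_1=w_0$ is the indicator of the event $w_m\in A_{m,b}$, which has probability $p_{m,b}$.
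\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The upper bound is Lemma~\ref{lem:pureUpper}. For the lower bound, take a rational $\lambda\in[1,e^\eps]$ and set
$$p_{j,1}=\frac{\lambda^j}{1+\lambda^j},\qquad p_{j,0}=\frac1{1+\lambda^j}.$$
By Lemma~\ref{lem:attack}, the last answer equals $b$ with probability $\lambda^m/(1+\lambda^m)$. This is as required when $\lambda$ is close to $e^\eps$.

It remains to show that $\texttt{Onion}_j$ is $(\eps,0)$-challenge-DP. Inputs given after round 1 affect no other round, so assume that the challenge is in round 1. The adversary learns nothing before round ${\rm peel}_j$, so $z-s'$ is uniform. Its view is determined by the answer in that round, which is distributed as $\nu_{j,\beta}$ shifted by $s$.

For $j=1$ there is no shift, and $\Ber(p_{1,0})\approx_{(\eps,0)}\Ber(p_{1,1})$. For $j\ge2$, every point has $\nu_{j,\beta}$-probability
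$$\frac1n\cdot\frac{p_{j,\beta}}{p_{j-1,\beta}}\qquad\text{or}\qquad\frac1n\cdot\frac{1-p_{j,\beta}}{1-p_{j-1,\beta}}.$$
For both values of $\beta$, these two numbers are $\alpha$ and $\lambda\alpha$ in some order, where $\alpha=\frac1n\cdot\frac{1+\lambda^{j-1}}{1+\lambda^j}$. So all shifts of $\nu_{j,0}$ and $\nu_{j,1}$ are pointwise within a factor $\lambda\le e^\eps$ of each other.
\end{proof}

\subsection{Algorithm \texttt{LockedOnion}}

In \texttt{Onion}, the distributions $\nu_{j,0}$ and $\nu_{j,1}$ had to be close to each other. We now put a lock on every stage $j\geq 2$, so that each of them only has to be close to \emph{uniform}. The stage can then spend its entire privacy budget in each world, in opposite directions. The key to its lock is held by stage $j-1$.

Let $q\ge2n$ be a prime, and let $\langle\beta,s\rangle$ be an injective encoding of $\{0,1\}\times\Z_n$ in $\F_q$. There are $T=3m-1$ rounds. Round 1 is followed by three rounds ${\rm nonce}_j,{\rm key}_j,{\rm peel}_j$ for each $j=m,\dots,2$ in turn, and finally by ${\rm peel}_1$.

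\begin{algorithm}[H]
\caption{$\texttt{LockedOnion}_j$}
\begin{description}[itemsep=0pt,topsep=3pt]
\item[Round 1.] Receive a query $(\beta,s,u)\in\{0,1\}\times\Z_n\times\F_q$. If $j=1$, reset $s$ to $0$. Draw independent uniform $s'\in\Z_n$ and $u'\in\F_q$, and predict $(\beta,s',u')$.
\item[Round ${\rm key}_{j+1}$ (if $j<m$).] On query $r\in\F_q$, predict $u'+r\langle\beta,s'\rangle$.
\item[Round ${\rm nonce}_j$ (if $j>1$).] Predict a uniform $r_j\in\F_q$.
\item[Round ${\rm peel}_j$.] Receive a query $(z,c)\in\Z_n\times\F_q$. If $j=1$ or $c=u+r_j\langle\beta,s\rangle$, predict $s+K_{j,\beta}(z-s')$. Otherwise predict a uniform element of $\Z_n$.
\item[Other rounds.] Predict the query itself.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:lockedPrivacy}
Suppose that $p_{m,0},\dots,p_{1,0},p_{1,1},\dots,p_{m,1}$ is a chain for the parameters $(\eps,\delta_0)$. Then every $\texttt{LockedOnion}_j$ is $(\eps,\delta_0+1/q)$-challenge-DP.
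\end{lemma}
\begin{proof}
As before, we may assume that the challenge is in round 1. Let $(\beta_b,s_b,u_b)$ be the challenge query in world $b$. We may also assume that the two queries differ.

The answer in round ${\rm key}_{j+1}$ is masked by $u'$, which is used in no other ordinary round. So in both worlds this answer, the nonce $r_j$, and $s'$ are independent and uniform. Condition on the first two (omitting any that stage $j$ does not have). This fixes the query $(z,c)$, and $z-s'$ remains uniform. The rest of the view is determined by the answer in round ${\rm peel}_j$.

If $j=1$, this answer is distributed as $\Ber(p_{1,\beta_b})$, and the middle link of the chain completes the proof.

Let $j\ge2$. The two lines $r\mapsto u_b+r\langle\beta_b,s_b\rangle$ are distinct, so they agree at $r_j$ with probability at most $1/q$. For any other $r_j$, the value $c$ passes the test in at most one world. If it fails in both, the answer is uniform in both. Otherwise the answer is uniform in one world, and is a shift of $\nu_{j,\beta}$ in the other, for some $\beta$. As $U$ is invariant under shifts, it suffices to show that $\nu_{j,\beta}\approx_{(\eps,\delta_0)}U$.

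Consider the post-processing that maps $1$ to a uniform element of $A_{j-1,\beta}$, and $0$ to a uniform element of its complement. It takes $\Ber(p_{j,\beta})$ to $\nu_{j,\beta}$, and it takes $\Ber(p_{j-1,\beta})$ to $U$. These two Bernoulli distributions form a link of the chain, as needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pipeline}]
Sufficiency is Lemma~\ref{lem:pipeUpper}. Suppose that $\delta'<\Gamma_{2m-1}(\eps')$. Lemma~\ref{lem:strict} gives a strict chain of length $2m-1$, which we write as $p_{m,0},\dots,p_{1,0},p_{1,1},\dots,p_{m,1}$, with
\begin{equation}\label{eq:violate}
p_{m,1}>e^{\eps'}p_{m,0}+\delta'.
\end{equation}
Since $\delta>0$ and the chain is strict, it is also a chain for $(\eps,\delta_0)$ for some $0\le\delta_0<\delta$. Choose a prime $q\ge\max\{2n,1/(\delta-\delta_0)\}$. By Lemma~\ref{lem:lockedPrivacy}, all stages are $(\eps,\delta)$-challenge-DP.

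Connect the stages in series, and challenge in round 1 with query $(b,0,0)$ in world $b$. For $j\ge2$, let $(b,s_j,u_j)$ be the prediction of stage $j-1$, which is also the query to stage $j$. In every later round, all stages but one forward their queries. The adversary learns $r_j$ in round ${\rm nonce}_j$. It submits $r_j$ in round ${\rm key}_j$, and stage $j-1$ answers with $c_j=u_j+r_j\langle b,s_j\rangle$. This is exactly the value that stage $j$ tests for.

The adversary can therefore carry out the attack of Lemma~\ref{lem:attack}, attaching $c_j$ to its query in round ${\rm peel}_j$ (with $c_1=0$). Its last answer is distributed as $\Ber(p_{m,b})$. By \eqref{eq:violate}, the series connection is not $(\eps',\delta')$-challenge-DP.
\end{proof}

\section{A Variant That Composes}\label{sec:open}

In all of our examples, Alice's answer reveals to her a secret that the mechanism uses later. We now give a definition under which privacy cannot rest on such a secret.

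A mechanism is in \emph{split form} if it operates as follows. At the start of round $i$, a stateful \emph{back end} produces an interactive algorithm $F_i$, called the \emph{front end}. The front end converses with the user, using fresh coins, and then hands a \emph{record} to the back end. Front ends and records come from finite sets.

\begin{definition}
Let \texttt{OpenGame} be the variant of \texttt{Game} in which the challenge round $i$ proceeds as follows. The adversary is given $F_i$, it names two records, and the back end receives the one indexed by $b$. A mechanism in split form is \emph{$(\eps,\delta)$-open-challenge-DP} if the view of every adversary in \texttt{OpenGame} is $(\eps,\delta)$-DP with respect to $b$.
\end{definition}

\begin{theorem}\label{thm:open}
Every wiring of $m$ mechanisms that are each $(\eps,\delta)$-open-challenge-DP is $(\eps',\delta')$-challenge-DP, for every $(\eps',\delta')$ as in Theorem~\ref{thm:concurrent}.
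\end{theorem}
\begin{proof}
View each of the $m$ open games as an interactive algorithm with input $b$, to which the adversary sends the user messages one at a time. Each is $(\eps,\delta)$-DP. Given an adversary $\BBB$ against the wiring, we simulate its view by playing these games concurrently. In ordinary rounds we run $\BBB$'s user and the wiring, and relay their messages. In the challenge round we obtain all $m$ front ends. For each $\beta\in\{0,1\}$ we run $\III_\beta$, the wiring, and the front ends internally, obtaining records $\rho_{1,\beta},\dots,\rho_{m,\beta}$. We submit $(\rho_{j,0},\rho_{j,1})$ to game $j$. In world $b$ the back ends receive records with the correct joint distribution, so the simulation is exact. Now apply Theorem~\ref{thm:concurrent}.
\end{proof}

\paragraph{Algorithm \texttt{POP}.}
We recall the learner of \cite{KMMNS}, for a deterministic base learner over a finite domain. It keeps $k$ copies of the base learner. On query $x$, it computes $f=-|k/2-a|$, where $a$ is the number of copies that predict $1$. A subroutine, \texttt{ChallengeAT}, sets $\sigma=1$ if $f+\Lap(\gamma)\ge-k/4$, and $\sigma=0$ otherwise. It feeds $\sigma$ to a private counter, which decides whether to halt at the end of the round. The prediction is a random bit if $\sigma=1$, and the majority vote otherwise. Finally, one random copy is updated with $(x,y)$.

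We use the following guarantee \cite[Theorem 4.3]{KMMNS}. Let an adversary choose neighboring datasets $S_0,S_1$, and adaptively pose sensitivity-$1$ queries to \texttt{ChallengeAT} running on $S_b$, seeing each answer $\sigma$ until the subroutine halts. In one round it may pose two queries, of which only the $b$th is processed, and the answer is withheld. Then its view is $(\eps_1,\delta_1)$-DP, where $\eps_1=O(\eps)$ and $\delta_1=O(\delta)$. Here $\eps=O(1)$ and $\delta$ are the parameters of the subroutine.

To put \texttt{POP} in split form, let the front end hold the current states of the copies and a flag indicating whether the algorithm has halted. It computes $\sigma$ and the prediction, and its record is $(x,y,\sigma)$. The back end updates a random copy and runs the counter.

\begin{theorem}
If $k\ge4+4\gamma\ln(T/\delta)$, then \texttt{POP} is $(O(\eps),O(\delta))$-open-challenge-DP.
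\end{theorem}
\begin{proof}
We adapt the reduction in \cite[Theorem 4.4]{KMMNS}, and simulate \texttt{OpenGame} by playing against \texttt{ChallengeAT} with $S_0=\emptyset$ and $S_1=\{1\}$. The simulator chooses which copy is updated in each round, and keeps one version of the $k$ copies for each world. The versions agree before the challenge, so the simulator can supply the front end. Given the two records $(x_\beta,y_\beta,\sigma_\beta)$, it updates the chosen copy of version $\beta$ with $(x_\beta,y_\beta)$. It also poses the two constant queries $C(2\sigma_\beta-1)$. In world $b$ the counter then receives $\sigma_b$, except with a probability that vanishes as $C\to\infty$.

The two versions always differ in at most one copy. So in an ordinary round their values $f_0,f_1$ of $f$ differ by at most $1$. The simulator poses the query that equals $f_0$ on the empty dataset and $f_1$ on all others. It predicts a random bit if $\sigma=1$, and the majority vote of version $0$ otherwise. This deviates from the real game only if $\sigma=0$ and the two majority votes differ. When they differ we have $f_b\ge-1$, so $\sigma=0$ requires noise below $1-k/4$. Over all rounds this has probability at most $Te^{-(k/4-1)/\gamma}\le\delta$.

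In each world the simulation is therefore within statistical distance $\delta+o(1)$ of the real game. Letting $C\to\infty$, the real views are $(\eps_1,\delta_1+(1+e^{\eps_1})\delta)$-close.
\end{proof}

\appendix

\section{Extension to Returning Users}\label{sec:returning}

The group privacy theorem of \cite{KMMNS} gives privacy loss $g\eps$ for $g$ challenge rounds whose inputs are chosen without seeing the hidden answers. A person who uses a service $g$ times does see her earlier answers. To model this, let the adversary declare up to $g$ challenge rounds. In the first of them it supplies two users $\III_0,\III_1$. User $\III_b$ conducts all the challenge conversations and keeps her memory between them. As before, the adversary sees none of these conversations.

\begin{theorem}
Let $\eps,\delta,\eps',\delta'\ge0$. The view of every adversary in this game is $(\eps',\delta')$-DP for all $(\eps,\delta)$-challenge-DP mechanisms if and only if $\delta'\ge\Gamma_{2g-1}(\eps')$. In particular, under pure privacy the optimal parameter is $(2g-1)\eps$.
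\end{theorem}
\begin{proof}
Let $\HHH_{j,b}$ be the view when $\III_b$ conducts the first $j$ challenge conversations and a dummy conducts the rest. A single-challenge adversary can play the first $j-1$ visits of $\III_b$ as ordinary rounds, learning her state while withholding it from the simulated adversary. It can then challenge with her $j$th visit against the dummy. So $\HHH_{j,b}\approx_{(\eps,\delta)}\HHH_{j-1,b}$ for $j\geq2$. Also $\HHH_{1,0}\approx_{(\eps,\delta)}\HHH_{1,1}$, and sufficiency follows as in Lemma~\ref{lem:pipeUpper}.

For necessity, let $\delta'<\Gamma_{2g-1}(\eps')$, which implies $(\eps,\delta)\ne(0,0)$. By Lemma~\ref{lem:strict} there is a strict chain $p_{g,0},\dots,p_{1,0},p_{1,1},\dots,p_{g,1}$ with $p_{g,1}>e^{\eps'}p_{g,0}+\delta'$. Consider the following predictor. In round 1 it receives a bit $\beta$ and predicts a uniform password from $[L]$. In each of the rounds $2,\dots,g$ it receives a guess for the password and predicts $0$. In round $g+1$ it predicts a sample from $\Ber(p_{c+1,\beta})$, where $c$ is the number of correct guesses.

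A challenge in round $g+1$ has no visible effect. A challenge in rounds $2,\dots,g$ changes $c$ by at most one, and is covered by a link of the chain. If the challenge is in round 1, then the guesses are independent of the password. The last prediction then has a distribution that depends only on $\beta$, and equals $1$ with probability within $g/L$ of $p_{1,\beta}$. As the middle link is strict, the predictor is $(\eps,\delta)$-challenge-DP for large enough $L$.

Now let $\III_b$ submit $b$, and then return $g-1$ times with the password she received. The last prediction is distributed as $\Ber(p_{g,b})$, which violates $(\eps',\delta')$-DP.
\end{proof}

\end{document}
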